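# Kernel Ordinal Regression With More Groups Than Examples via Threshold-Free Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**—Threshold models for ordinal regression (OR) combine a regularized score function with unpenalized thresholds. When the labels come from $m$ raters, queries or sites, each group needs its own thresholds, and learning the common score from $t$ examples becomes an incidental parameter problem. We determine when this problem can be solved with no assumption on the distribution. For every bounded nonconstant kernel and the usual convex Lipschitz margin losses, uniformly consistent learning is possible if and only if $m=o(t\log t)$, whatever the number of ranks. Exact minimization of the training objective already fails when $m$ is proportional to $t$. Our algorithm never estimates a threshold. For every convex Lipschitz loss, its squared error is $O(m/(t\log m))$ once $m\ge\log^3(2t)$, which is minimax optimal for the hinge loss. For the logistic loss, the same algorithm attains the minimax rate $(m/(t\log m))^2$ once $m\ge t^{3/5}$. A doubly stochastic version handles smooth losses with random features.

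**Index Terms**—Doubly stochastic gradients, incidental parameters, kernel learning, minimax rates, ordinal regression (OR).

## I. INTRODUCTION

Ordinal regression (OR) predicts labels on an ordered scale, such as product ratings, relevance grades or stages of a disease. A threshold model computes a score $f(x)$ and cuts the real line into ranks. Kernel methods penalize the norm of the score and usually leave the thresholds free.

Gu et al. [1] asked whether stochastic kernel learning survives the presence of multiple free thresholds. They extended doubly stochastic gradients (DSG) [2] to OR and stated an $O(1/t)$ rate. Their analysis assumes a strongly convex objective, which a Lipschitz loss cannot provide in an unpenalized variable. It therefore leaves open what free thresholds cost, and how many of them a learner can afford.

The question matters most when thresholds are numerous. Different raters use the same scale differently, so it is common to share the score and give each rater separate thresholds [6]. With $m$ such groups and $t$ examples, two difficulties arise.

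1) *Few Examples per Group:* Errors in the fitted thresholds bias the score, and the bias does not average out across groups. This is the incidental parameter problem of Neyman and Scott [8].

2) *No Model and No Curvature:* Classical remedies rely on a correct likelihood or on smooth expansions. Neither is available for a support vector machine on an arbitrary distribution.

One might expect each group to need many examples. We show that the true limit is $m\asymp t\log t$. In particular, the score can be learned consistently in a regime where almost every example is the only one from its group. Our contributions are as follows.

1) We propose threshold-free stochastic gradients (TFSG). The method is consistent whenever $m=o(t\log t)$, for every convex Lipschitz loss, bounded kernel, distribution and number of ranks.

2) We prove that no learner passes this limit, and we determine the minimax rates for the hinge and logistic losses. TFSG attains both.

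3) We prove that exact solvers of the training objective are suboptimal, and inconsistent once $m$ is proportional to $t$.

**TABLE I.** Worst-case squared error of the score for fixed regularization. Every rate is capped at a constant.

| Loss | Exact solver | Any learner | TFSG |
|---|---|---|---|
| Hinge, $m\ge\log^3(2t)$ | $\Omega(\frac mt)$ | $\Omega(\frac m{t\log m})$ | $O(\frac m{t\log m})$ |
| Logistic, $m\ge t^{3/5}$ | $\Omega(\frac{m^2}{t^2})$ | $\Omega(\frac{m^2}{t^2\log^2m})$ | $O(\frac{m^2}{t^2\log^2m})$ |

## II. RELATED WORKS

This section reviews the closest results and identifies the ideas that we borrow.

### A. Kernel Ordinal Regression

Support vector threshold models were developed in [3] and [4], and their reduction to binary problems in [5]. Rennie and Srebro [6] use user-specific thresholds. The loss of strong convexity caused by even one free bias is discussed for Pegasos [7]. These works, like [1], do not determine how the error must grow with the number of groups.

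### B. Incidental Parameters

Conditional likelihood [9] and functional differencing [10] remove group effects in certain correctly specified models. Bias corrections [11], [12] apply to broader classes of smooth likelihoods, and their accuracy comes from growing group sizes. The analysis of fixed-effects quantile regression in [13] also lets group sizes grow, and it assumes conditional densities. Polynomial approximation is used in [14] for average effects in the fixed-effects logit model. We know of no earlier distribution-free minimax rate for the common parameter.

### C. Functional Estimation and Multilevel Gradients

Estimating a smooth approximation of a nonsmooth functional without bias, and proving lower bounds with two nearly indistinguishable priors, are ideas from [15]–[18]. The closest result is by Jiao et al. [19], who extended [17] to obtain the rate $m/(t\log t)$ for the $L_1$ distance between distributions on $m$ symbols. We borrow their factorization through $\sqrt x\pm\sqrt y$. Their target is a number, whereas ours is the minimizer of an infinite-dimensional nonsmooth problem.

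Randomized multilevel gradients come from [20]. Levy et al. [21] applied them to conditional value at risk, which has one free scalar. Our weighted averaging follows [22], and our variance calculation uses the classical Fock space isometry [23].

## III. PRELIMINARIES

This section fixes the notation and the learning problem. Logarithms are natural. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between lines.

### A. Kernels and Random Features

Let $k$ be a kernel with separable reproducing kernel Hilbert space $\mathcal H$, and write $k_x=k(x,\cdot)$. A random feature representation is an identity $k(x,x')=\mathbb E_\omega[\phi_\omega(x)\phi_\omega(x')]$. DSG replaces $k_x$ in a stochastic gradient by $\phi_\omega(x)\phi_\omega(\cdot)$, with a fresh $\omega$ at each step [2].

### B. Reduction Framework With Groups

We observe $t$ independent copies of $(x,a,y)$, where $a\in\{1,\dots,m\}$ is the group. Write $\mathbf 1_a$ for the indicator of group $a$, and $p_a$ for its unknown probability. Each group has $r$ thresholds. For $\nu>0$, the objective is

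$$R(f,b)=\mathbb E\Big[\frac1r\sum_{j=1}^r l_j\big(f(x)+b_{aj},y\big)\Big]+\frac\nu2\|f\|^2. \tag{1}$$

In OR, $y\in\{1,\dots,r+1\}$ and $l_j(u,y)=l(y_ju)$, where $y_j=1$ if $y>j$ and $y_j=-1$ otherwise. The case $m=1$ is the problem of [1]. The general form also covers quantile regression with fixed effects.

**Assumption 1:** We have $k(x,x)\le1$. Each $l_j(\cdot,y)$ is nonnegative, convex and $1$-Lipschitz, and $\mathbb E\,l_j(0,y)<\infty$.

This assumption holds throughout. Define

$$P(f)=\inf_bR(f,b)=\Phi(f)+\frac\nu2\|f\|^2 .$$

The function $\Phi$ is convex and $1$-Lipschitz, so $P$ has a unique minimizer $f^*$, and $\|f^*\|\le1/\nu$. This is the score that (1) selects with unlimited data. With $\Delta(f)=P(f)-P(f^*)$, strong convexity gives

$$\sup_x|f(x)-f^*(x)|^2\le\|f-f^*\|^2\le 2\Delta(f)/\nu. \tag{2}$$

## IV. THRESHOLD-FREE STOCHASTIC GRADIENT DESCENT FOR KERNEL ORDINAL REGRESSION

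We run stochastic gradient descent directly on $P$. In this section, the derivatives $l_j'$ in the first argument are continuous. Otherwise, TFSG first replaces each loss by its moving average over a window of radius $1/(\nu t)$. This preserves Assumption 1 and changes $\Delta$ by at most $2/(\nu t)$.

### A. Eliminating the Thresholds

Fix a bounded measurable $f$. Give each example an independent mark $U$, uniform on $(-1,1)$, and define its breakpoints

$$T_j=\inf\{u\in\mathbb R:\ l_j'(f(x)+u,y)\ge U\}\in[-\infty,\infty].$$

For real $u$, put

$$\alpha^+_{aj}(u)=\mathbb E[\mathbf 1_a\mathbf 1\{U>0,\,T_j\le u\}],\qquad \alpha^-_{aj}(u)=\mathbb E[\mathbf 1_a\mathbf 1\{U<0,\,T_j>u\}].$$

Let $S_{aj}(u)=\operatorname{sgn}(\alpha^+_{aj}(u)-\alpha^-_{aj}(u))$ and $S_{aj}(\pm\infty)=\pm1$. Define

$$v(f)=-\frac1r\sum_{a,j}\mathbb E\big[\mathbf 1_aS_{aj}(T_j)\,k_x\big]. \tag{3}$$

**Lemma 1:** If $f\in\mathcal H$, then $v(f)\in\partial\Phi(f)$. If every $l_j'(\cdot,y)$ is $L$-Lipschitz, then $\|v(f)-v(g)\|\le2L\,\mathbb E|f(x)-g(x)|$ for all bounded measurable $f,g$.

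A subgradient thus requires only comparisons between two probabilities.

### B. Estimating a Sign

Let $\rho(z)=c_0\big(\sin(z/6)/(z/6)\big)^6$, with $c_0$ chosen so that $\rho$ is a probability density on $\mathbb R$. Let $G(z)=2\int_0^z\rho$, which is odd and entire. For $K\ge1$, define

$$q(\lambda_1,\lambda_2)=G\big(\sqrt K(\sqrt{\lambda_1}-\sqrt{\lambda_2})\big)\,G\big(\sqrt K(\sqrt{\lambda_1}+\sqrt{\lambda_2})\big).$$

The product is even in each square root, so $q$ is entire in $(\lambda_1,\lambda_2)$. Define a data-independent table $H$ by

$$e^{\lambda_1+\lambda_2}q(\lambda_1,\lambda_2)=\sum_{i,i'\ge0}H(i,i')\frac{\lambda_1^i\lambda_2^{i'}}{i!\,i'!}. \tag{4}$$

For independent Poisson counts $N_1,N_2$ with means $\lambda_1,\lambda_2$, we then have $\mathbb EH(N_1,N_2)=q(\lambda_1,\lambda_2)$.

### C. TFSG Algorithm

If $t<64$, output zero. Otherwise, let $n_*$ be the largest power of two not exceeding $t/64$, and set

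$$\mathcal N=\{1,2,4,\dots,n_*\},\quad J=|\mathcal N|,\quad K=1+\frac{\log m}{512},\quad Q=\Big\lceil\frac{m^{7/8}n_*}{J}\Big\rceil .$$

**Algorithm 1: TFSG Schedule**

1. Give the examples, in order, the arrival times of an independent unit-rate Poisson process.
2. Draw $Q$ independent instructions. Each equals $(a,n)$ with probability $1/(2mn)$, for $a\le m$ and $n\in\mathcal N$, and is idle otherwise.
3. Give each group a clock starting at zero. An instruction $(a,n)$ reserves the next interval of length $2n$ on the clock of group $a$.
4. Accept if no clock passes $16n_*$ and at most $t$ arrivals fall in $[0,16n_*]$. Otherwise, start again.

**Algorithm 2: TFSG Train**

Set $f_1=0$. For $s=1,\dots,Q$, do the following.

1. If instruction $s$ is idle, set $\xi_s=0$ and go to line 5.
2. If it is $(a,n)$, take the examples of group $a$ in its interval. The first half of the interval gives the *reference batch*, and the second gives the *query batch*. Compute their breakpoints at $f_s$.
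3. For real $u$, let $\hat S_{n,j}(u)=H(N_1,N_2)$. Here $N_1$ counts reference examples with $U>0,\ T_j\le u$, and $N_2$ counts those with $U<0,\ T_j>u$. Set $\hat S_{n,j}(\pm\infty)=\pm1$. Define $\hat S_{n/2,j}$ likewise from the first half of the reference interval, except that $\hat S_{1/2,j}\equiv0$.
4. Summing over query examples $i$, set
$$\xi_s=\sum_ic_ik_{x_i},\qquad c_i=-\frac{2m}r\sum_{j=1}^r\big(\hat S_{n,j}-\hat S_{n/2,j}\big)(T_{ij}).$$
5. With $\gamma_s=4/(\nu(s+3))$, let $f_{s+1}$ be the projection of $(1-\gamma_s\nu)f_s-\gamma_s\xi_s$ onto $\{\|f\|\le1/\nu\}$.

Output the average $\bar f$ of $f_1,\dots,f_Q$ with weights proportional to $s+2$.

The *doubly stochastic version* omits the projection and replaces each $k_{x_i}$ by $\phi_{\omega_s}(x_i)\phi_{\omega_s}(\cdot)$, with a fresh $\omega_s$. We denote its iterates by $g_s$ and its output by $\bar g$.

**Remark 1:** Each example enters at most one step, and steps without data only rescale the iterate. TFSG therefore uses $O(t^2)$ kernel or feature evaluations and $O(t)$ coefficients, as DSG does.

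## V. THEORETICAL GUARANTEES

We first bound the errors of the sign estimate and of the stochastic gradient, and then derive the convergence rates. The proofs are in the appendices. Write

$$\varepsilon=\frac m{t\log(2m)},\qquad\eta=\frac{m^{1/4}\log^2(2t)}t .$$

**Lemma 2:** Let $N_1,N_2$ be independent Poisson variables with means $\lambda_1,\lambda_2\ge0$. Put $d=|\sqrt{\lambda_1}-\sqrt{\lambda_2}|$ and $S=\operatorname{sgn}(\lambda_1-\lambda_2)$. Then

$$|\mathbb EH(N_1,N_2)-S|\le\frac C{1+Kd^2},\qquad \big(\mathbb E|H(N_1,N_2)-S|^2\big)^{1/2}\le\frac{Ce^{32K}}{1+d^2}.$$

These bounds hold for all means, so the algorithm needs no knowledge of the $p_a$. In the next two lemmas, $\xi=\sum_ic_ik_{x_i}$ is computed at a fixed bounded $f$, from a fresh instruction and fresh Poisson batches.

**Lemma 3:** We have

$$\|\mathbb E\xi-v(f)\|\le C\sqrt{\frac m{Kn_*}},\qquad\mathbb E\Big(\sum_i|c_i|\Big)^2\le Cm^{9/8}J.$$

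**Lemma 4:** For the logistic loss $l(u)=\log(1+e^{-u})$ and $\|f\|\le1/\nu$, we have $\|\mathbb E\xi-v(f)\|\le C_\nu\,m/(Kn_*)$, where $C_\nu$ depends only on $\nu$.

**Theorem 1 (Convergence in Expectation):** For all $m,r,t$ and every distribution, TFSG satisfies

$$\mathbb E\Delta(\bar f)\le\frac{C(\varepsilon+\eta)}\nu,\qquad\mathbb E\|\bar f-f^*\|^2\le\frac{C(\varepsilon+\eta)}{\nu^2}.$$

For the logistic loss, $\varepsilon$ can be replaced by $C_\nu\varepsilon^2$.

Random features require the usual additional conditions.

**Assumption 2:** Each $l_j'(\cdot,y)$ is $L$-Lipschitz, and $|\phi_\omega(x)\phi_\omega(x')|\le B$.

**Theorem 2 (Doubly Stochastic Version):** Under Assumption 2, for every $x$,

$$\mathbb E|\bar g(x)-f^*(x)|^2\le\frac C{\nu^2}\Big[\varepsilon+\Big(1+B^2+\frac{L^2B^2}{\nu^2}\Big)\eta\Big].$$

**Remark 2:** No bound depends on $r$, on the dimension, or on the size of the optimal thresholds, which may be infinite. We have $\eta\le C\varepsilon$ when $m\ge\log^3(2t)$, and $\eta\le C\varepsilon^2$ when $m\ge t^{3/5}$.

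## VI. LOWER BOUNDS AND ANALYSIS

This section compares TFSG with arbitrary learners and with exact solvers. Call a margin loss $l$ *admissible* if it satisfies Assumption 1, is differentiable at every $u\le0$, and has $l'(0)<0$. The hinge, smoothed hinge and logistic losses are admissible.

Fix such a loss, a nonconstant kernel and $\nu\in(0,1]$, and let $r$ be arbitrary. For a learner $\hat f$, define

$$\mathcal E(\hat f)=\sup_{\text{distributions}}\ \sup_x\ \mathbb E|\hat f(x)-f^*(x)|^2 .$$

In the next two theorems, $c$ and $m_0$ depend only on $l$ and $k$.

**Theorem 3 (All Learners):** If $m\ge m_0$, every learner has $\mathcal E(\hat f)\ge c\min\{1,\varepsilon^2/\nu^2\}$. For the hinge loss, $\mathcal E(\hat f)\ge c\min\{1,\varepsilon/\nu^2\}$.

**Theorem 4 (Exact Solvers):** If $m,t\ge m_0$, the minimizer of the empirical version of $P$ has $\mathcal E(\hat f)\ge c\min\{1,m^2/(\nu t)^2\}$. For the hinge loss, it has $\mathcal E(\hat f)\ge c\min\{1,m/(\nu^2t)\}$.

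As $t\to\infty$, the condition $\varepsilon\to0$ is equivalent to $m=o(t\log t)$, and it implies $\eta\to0$. Also, $\|\bar f-f^*\|\le2/\nu$ always holds. Theorems 1 and 3 therefore give our main conclusion.

**Corollary 1 (Minimax Rates):** Fix $l$, $k$ and $\nu$, and let $\mathcal M=\inf_{\hat f}\mathcal E(\hat f)$.

1) As $t\to\infty$, we have $\mathcal M\to0$ if and only if $m=o(t\log t)$.
2) For the hinge loss and $m\ge\max\{m_0,\log^3(2t)\}$, we have $\mathcal M\asymp\min\{1,m/(t\log m)\}$.
3) For the logistic loss and $m\ge\max\{m_0,t^{3/5}\}$, we have $\mathcal M\asymp\min\{1,m/(t\log m)\}^2$.

**Remark 3:** Take $m\approx t\sqrt{\log t}$ equally likely groups. The expected fraction of examples that share a group with another example tends to zero, yet TFSG is consistent.

## VII. CONCLUSION

With $t$ examples and no distributional assumption, a kernel threshold model can afford $o(t\log t)$ groups of free thresholds and no more. One stochastic gradient method reaches this limit for all convex Lipschitz losses and attains the minimax rates for the hinge and logistic losses. The results are theoretical, and the constants are large. Below the ranges of $m$ in Corollary 1, our upper and lower bounds do not match.

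## APPENDIX A: PROOF OF LEMMA 1

Fix $a,j$, suppress these indices and $y$, and let $A=\alpha^+-\alpha^-$. Since $\{T\le u\}=\{U\le l'(f(x)+u)\}$, we have $\alpha^\pm(u)=\frac12\mathbb E[\mathbf 1_a(l'(f(x)+u))_\pm]$. Hence

$$A(u)=\tfrac12\mathbb E[\mathbf 1_al'(f(x)+u)],\qquad\alpha^++\alpha^-\le p_a/2. \tag{5}$$

The function $A$ is continuous and nondecreasing, and $dA$ is the law of $T$ restricted to group $a$ and to $\mathbb R$. The loss is bounded below, so $A(-\infty)\le0\le A(\infty)$. Choose $u_0\in[-\infty,\infty]$ with $A(u_0)=0$.

Put $v_u=\mathbb E[\mathbf 1_al'(f(x)+u)k_x]$, using limits at $\pm\infty$. For real $u$, we have $v_u=\mathbb E[\mathbf 1_a\operatorname{sgn}(u-T)k_x]$. The set $\{A=0\}$ is $dA$-null, so letting $u\to u_0$ gives $v_{u_0}=-\mathbb E[\mathbf 1_aS(T)k_x]$.

Let $\Phi_{aj}(f)=\inf_u\mathbb E[\mathbf 1_al(f(x)+u)]$, so that $\Phi=\frac1r\sum_{a,j}\Phi_{aj}$. For $f,g\in\mathcal H$ and real $u,u'$, convexity gives

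$$\mathbb E[\mathbf 1_al(g(x)+u')]\ge\Phi_{aj}(f)+\langle v_u,g-f\rangle+2A(u)(u'-u).$$

As $u\to u_0$, the last term tends to zero if $u_0$ is finite, and is eventually nonnegative otherwise. Thus $v_{u_0}\in\partial\Phi_{aj}(f)$, which proves the first claim.

For the second, let $u_0'$ be the corresponding zero for $g$. The difference $l'(g+u_0)-l'(g+u_0')$ has constant sign. Therefore

$$\mathbb E\,\mathbf 1_a|l'(g+u_0)-l'(g+u_0')|=\big|\mathbb E\,\mathbf 1_a[l'(g+u_0)-l'(f+u_0)]\big|\le L\,\mathbb E\,\mathbf 1_a|f-g|.$$

The triangle inequality now gives $\mathbb E\,\mathbf 1_a|l'(f+u_0)-l'(g+u_0')|\le2L\,\mathbb E\,\mathbf 1_a|f-g|$. Sum over $a$ and average over $j$. ∎

## APPENDIX B: PROOF OF LEMMA 2

The definition of $\rho$ and the identity $G(z)-1=-2\int_0^\infty\rho(z+s)\,ds$ give, for complex $z$,

$$|\rho(z)|\le\frac{Ce^{|\operatorname{Im}z|}}{(1+|z|)^6},\qquad|G(z)-1|\le\frac{Ce^{|\operatorname{Im}z|}}{(1+(\operatorname{Re}z)_+)^5}. \tag{6}$$

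Since $q$ is antisymmetric, assume $\lambda_1\ge\lambda_2$. It suffices to prove both bounds with $S$ replaced by $1$, because $d=0$ when $S=0$. The first bound is immediate from (6). For the second, Fatou's lemma lets us assume $\lambda_2>0$.

For $z\in\mathbb C^2$, put $\mu_i=\lambda_i+\sqrt{\lambda_i}z_i$ and $F(z)=q(\mu_1,\mu_2)-1$. Choose $\sqrt{\mu_i}$ with nonnegative real part. Then

$$|\sqrt{\mu_i}-\sqrt{\lambda_i}|=\frac{\sqrt{\lambda_i}\,|z_i|}{|\sqrt{\mu_i}+\sqrt{\lambda_i}|}\le|z_i| .$$

Let $\ell=|z_1|+|z_2|$. Both arguments of $G$ have the form $\sqrt K(d'+\zeta)$, with real $d'\ge d$ and $|\zeta|\le\ell$. Since $1+(d-\ell)_+\ge(1+d)/(1+\ell)$, (6) yields

$$|F(z)|\le\frac{Ce^{2\sqrt K\ell}(1+\ell)^2}{(1+d)^2}\le\frac{Ce^{4\sqrt K\ell}}{(1+d)^2}.$$

Let $Z_1,Z_2$ be independent standard complex Gaussians. Using $8\sqrt K|Z_i|\le32K+|Z_i|^2/2$ and $\mathbb Ee^{|Z_i|^2/2}=2$, we get

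$$\mathbb E|F(Z)|^2\le Ce^{64K}(1+d)^{-4}.$$

It remains to show that $\mathbb E|H(N)-1|^2=\mathbb E|F(Z)|^2$. In multi-index notation, write $F(z)=\sum_\iota F_\iota z^\iota/\sqrt{\iota!}$, so that $\mathbb E|F(Z)|^2=\sum|F_\iota|^2$. Expand

$$\mathcal L_z(N)=\prod_{i=1}^2e^{-\sqrt{\lambda_i}z_i}\Big(1+\frac{z_i}{\sqrt{\lambda_i}}\Big)^{N_i}=\sum_\iota e_\iota(N)\frac{z^\iota}{\sqrt{\iota!}} .$$

The Poisson generating function gives $\mathbb E[\mathcal L_z\overline{\mathcal L_{z'}}]=\exp(\sum_iz_i\overline{z_i'})$. The Charlier polynomials $e_\iota$ are therefore orthonormal.

Set $\tilde H=\sum F_\iota e_\iota$. Then $\mathbb E|\tilde H|^2=\sum|F_\iota|^2$ and $\mathbb E[\tilde H\mathcal L_z]=F(z)$. The latter identity reads

$$e^{-\mu_1-\mu_2}\sum_\iota\tilde H(\iota)\frac{\mu^\iota}{\iota!}=q(\mu)-1\quad\text{for all }\mu\in\mathbb C^2.$$

Comparing coefficients with (4) gives $\tilde H=H-1$. ∎

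## APPENDIX C: PROOF OF LEMMA 3

Fix $a,j$ with $p_a>0$. At level $n$ and real $u$, the counts are independent Poisson variables with means $n\alpha^\pm(u)$. By (5), the quantity $d$ in Lemma 2 satisfies $d^2\ge nA(u)^2/p_a$. Since $A$ is continuous, for every $\theta>0$,

$$\int\frac{dA(u)}{1+\theta A(u)^2}\le\frac\pi{\sqrt\theta}. \tag{7}$$

*Bias.* The instruction $(a,n)$ has probability $1/(2mn)$. Its query batch has intensity $n$ times the law of an example restricted to group $a$, and is independent of the reference batch. The sum over levels therefore telescopes. With $\bar S_{aj}(u)=\mathbb E\hat S_{n_*,j}(u)$ for group $a$, we obtain

$$\mathbb E\xi-v(f)=-\frac1r\sum_{a,j}\mathbb E\big[\mathbf 1_a(\bar S_{aj}-S_{aj})(T_j)k_x\big]. \tag{8}$$

Infinite breakpoints contribute nothing. By Lemma 2 and (7), each expectation has norm at most $C\sqrt{p_a/(Kn_*)}$. Finally, $\sum_a\sqrt{p_a}\le\sqrt m$.

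*Second moment.* Given $(a,n)$, let $Y=\hat S_{n,j}-\hat S_{n/2,j}$. Conditionally on the reference batch, the moment formula for a Poisson sum gives

$$\mathbb E\Big(\sum_i|Y(T_{ij})|\Big)^2=n^2\big(\mathbb E\,\mathbf 1_a|Y(T_j)|\big)^2+n\,\mathbb E\,\mathbf 1_aY(T_j)^2.$$

Now average over the reference batch. By Lemma 2, the second term becomes at most $Ce^{64K}np_a$. The same bound holds for the first term when $n=1$, since $p_a^2\le p_a$. When $n\ge2$, we have $Y(\pm\infty)=0$ and

$$(\mathbb EY(u)^2)^{1/2}\le\frac{Ce^{32K}}{1+nA(u)^2/p_a}.$$

Minkowski's integral inequality and (7) again bound the first term by $Ce^{64K}np_a$. Averaging over $j$ by convexity, we conclude that

$$\mathbb E\Big(\sum_i|c_i|\Big)^2\le\sum_{a,n}\frac{4m^2}{2mn}\,Ce^{64K}np_a\le Ce^{64K}mJ\le Cm^{9/8}J.\qquad∎$$

## APPENDIX D: PROOF OF LEMMA 4

We show that each expectation in (8) has norm at most $C_\nu/(Kn_*)$. Fix $a,j$, put $M=Kn_*p_a>0$, and let $\sigma(u)=1/(1+e^{-u})$. Here

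$$\alpha^\pm(u)=\tfrac12\mathbb E\big[\mathbf 1_a\mathbf 1\{y_j=\mp1\}\,\sigma(\pm(f(x)+u))\big].$$

By reflection, assume that $y_j=-1$ on at least half of the group's mass. Let $D=\sqrt{Kn_*}(\sqrt{\alpha^+}-\sqrt{\alpha^-})$.

By (6), $|\bar S-G(D)|\le C(1+\sqrt{Kn_*\alpha^\pm})^{-5}$ for both signs. Since $dA=d\alpha^++|d\alpha^-|$, replacing $\bar S$ by $G(D)$ costs at most $C/(Kn_*)$.

Given the example, $T$ has density $\sigma'(f(x)+u)/2$ on $\mathbb R$. Put $G_0=G-\operatorname{sgn}$, which is odd and satisfies $|G_0(z)|\le C(1+|z|)^{-5}$ on $\mathbb R$. It suffices to prove, for each $x$,

$$\Big|\int G_0(D(u))\,\sigma'(f(x)+u)\,du\Big|\le C_\nu/M. \tag{9}$$

The inequalities $|\sigma''|\le\sigma'\le\sigma$ imply $|\alpha''|\le|\alpha'|\le\alpha$ for $\alpha=\alpha^\pm$. Hence $|D''|\le\frac32D'$.

Let $u_1=1/\nu+2$. Since $|f|\le1/\nu$, both $\sigma(f+u)$ and $\sigma'(f+u)$ are comparable to $e^u$ for $u\le u_1$, with constants depending on $\nu$. Thus $D'(u)\ge c_\nu\sqrt{Me^u}$ on that range. Also,

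$$z_1:=D(u_1)\ge\tfrac12\sqrt M\big(\sqrt{\sigma(2)}-\sqrt{\sigma(-2)}\big)\ge c\sqrt M.$$

For $u\le u_1$, define $W(D(u))=\sigma'(f(x)+u)/D'(u)$. Then

$$0\le W(D(u))\le C_\nu\sqrt{e^u/M},\qquad|W'(D(u))|\le\frac{5\,\sigma'(f(x)+u)}{2D'(u)^2}\le\frac{C_\nu}M .$$

Extend $W$ by zero to the left of $D(-\infty)$ and by $W(z_1)$ to the right of $z_1$. The extension is $C_\nu/M$-Lipschitz. Because $G_0$ is odd, the integral in (9) equals

$$\int_{\mathbb R}G_0(z)[W(z)-W(0)]\,dz-W(z_1)\int_{z_1}^\infty G_0(z)\,dz+\int_{u_1}^\infty G_0(D(u))\sigma'(f(x)+u)\,du .$$

These terms are bounded in absolute value by $C_\nu/M$, $C_\nu/(\sqrt Mz_1)$ and $C/z_1^2$, respectively. This proves (9). ∎

## APPENDIX E: PROOFS OF THEOREMS 1 AND 2

The case $t<64$ follows from $\Delta(0)\le1/(2\nu)$, so assume $t\ge64$.

*The schedule.* The final clock of a group, divided by $2n_*$, is a sum of independent variables in $[0,1]$ with total mean $QJ/(2mn_*)\le m^{-1/8}$. By the Chernoff bound, it exceeds $8$ with probability at most $(e/8)^8/m$. By Markov's inequality, more than $t$ arrivals fall in $[0,16n_*]$ with probability at most $1/4$. Hence a schedule is accepted with probability at least $1/2$.

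Consider the ideal run with an infinite sample and no acceptance test. Acceptance does not depend on the values of the examples, so the actual output is distributed as the ideal output conditioned on acceptance. This at most doubles any nonnegative expected error. In the ideal run, different steps use disjoint parts of a marked Poisson process. Lemmas 3 and 4 therefore apply conditionally on the past.

*The descent.* Let $\Gamma^2=Cm^{9/8}J\ge1$ be the bound of Lemma 3, so that $\Gamma^2/Q\le C\eta$. Suppose that $\mathbb E\|\mathbb E[\xi_s\mid\text{past}]-v(f_s)\|^2\le\beta_s^2$.

With or without projection, induction gives $\mathbb E\|\nu f_s\|^2\le\Gamma^2$, because $\gamma_s\nu\le1$. Put $d_s=\mathbb E\|f_s-f^*\|^2$. Lemma 1 and strong convexity yield

$$d_{s+1}\le d_s-2\gamma_s\Big(\mathbb E\Delta(f_s)+\frac\nu2d_s-\beta_s\sqrt{d_s}\Big)+4\gamma_s^2\Gamma^2 .$$

Using $\beta_s\sqrt{d_s}\le\nu d_s/4+\beta_s^2/\nu$, we get

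$$\mathbb E\Delta(f_s)\le\frac\nu8\big[(s+1)d_s-(s+3)d_{s+1}\big]+\frac{8\Gamma^2}{\nu(s+3)}+\frac{\beta_s^2}\nu .$$

Multiply by $s+2$ and sum. The bracket telescopes, $d_1\le\nu^{-2}$, and $\sum_s(s+2)\ge Q^2/2$. By convexity,

$$\mathbb E\Delta(\bar f)\le\frac{18\Gamma^2}{\nu Q}+\frac{\sum_s(s+2)\beta_s^2}{\nu\sum_s(s+2)} . \tag{10}$$

Lemma 3 permits $\beta_s^2=C\varepsilon$, and Lemma 4 permits $\beta_s^2=C_\nu\varepsilon^2$ for the logistic loss. The smoothing error $2/(\nu t)$ is at most $C\eta/\nu$. Together with (2), this proves Theorem 1.

*Random features.* Let $f_s\in\mathcal H$ follow the unprojected update with the coefficients $c_i$ computed at $g_s$. For fixed $x$, the difference $g_s(x)-f_s(x)$ is a weighted sum of martingale differences, each with second moment at most $B^2\Gamma^2$.

The weights are $\gamma_i\prod_{i<i'<s}(1-\gamma_{i'}\nu)$ for $i<s$. They increase with $i$ and sum to at most $1/\nu$, so their squares sum to at most $\gamma_{s-1}/\nu$. Hence

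$$\mathbb E|g_s(x)-f_s(x)|^2\le\frac{4B^2\Gamma^2}{\nu^2(s+2)} .$$

Apply Lemma 3 at $g_s$, followed by the second part of Lemma 1. Then (10) holds with

$$\beta_s^2=C\varepsilon+\frac{CL^2B^2\Gamma^2}{\nu^2(s+2)}.$$

Convexity also gives $\mathbb E|\bar g(x)-\bar f(x)|^2\le8B^2\Gamma^2/(\nu^2Q)$. Theorem 2 now follows from (2). ∎

## APPENDIX F: PROOF OF THEOREM 3

Here and in Appendix G, constants may depend on $l$ and $k$.

*Step 1: A scalar problem.* Choose $x_0,x_1$ with $\kappa=\|k_{x_1}-k_{x_0}\|>0$, and put $w=f(x_1)-f(x_0)$. We use only the lowest and highest labels, so all $r$ subproblems coincide.

A group of *type $+$* has mass $\alpha$ on $x_0$ with the lowest label and mass $\beta$ on $x_1$ with the highest. Its contribution to $\Phi$ is

$$\Lambda(w;\alpha,\beta)=\inf_b\,[\alpha l(-b)+\beta l(w+b)].$$

A group of *type $-$* exchanges the two points and contributes $\Lambda(-w;\alpha,\beta)$. A *dummy* group, supported at $x_0$ with the lowest label, contributes a constant. Thus $w^*=f^*(x_1)-f^*(x_0)$ minimizes the sum of these contributions plus $\nu w^2/(2\kappa^2)$.

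The function $\Lambda$ is convex and $\min(\alpha,\beta)$-Lipschitz in $w$. It is concave and homogeneous of degree one in $(\alpha,\beta)$. For the hinge loss, $\Lambda=\min(\alpha,\beta)(2-w)_+$.

For every admissible loss, $\Lambda$ is differentiable at $w=0$. This is trivial if $\alpha\beta=0$. Otherwise, the infimum at $w=0$ is attained at some $b$, since $l(u)\to\infty$ as $u\to-\infty$. Both $\alpha l(-b)+\beta l(w+b)$ and $\alpha l(w-b)+\beta l(b)$ majorize $\Lambda$ and touch it at zero. One of them is differentiable there, and hence so is the convex function $\Lambda$.

Put $\psi(\alpha,\beta)=-\Lambda'(0;\alpha,\beta)$. Then $|\psi|\le\min(\alpha,\beta)$ and $\psi(1,1)=-l'(0)>0$. Moreover, $\psi$ is continuous. On the axes this follows from the bound. Elsewhere it holds because $\Lambda$ is continuous in the masses, and derivatives of convergent convex functions converge at points of differentiability.

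*Step 2: Two priors.* For a scale $h\in(0,1]$, we treat two cases together:

- *General loss:* $\mu=(0,0)$, $\delta=h^2$ and $\chi(u)=\psi(u_1^2,u_2^2)$.
- *Hinge loss:* $\mu=(1,1)$, $\delta=h$ and $\chi(u)=-|u_1-u_2|$.

In neither case is $\chi$ smooth near the origin. In the first, smoothness and homogeneity would make it a quadratic form. The bound $|\chi|\le\min(u_1^2,u_2^2)$ would then force $\chi=0$, contradicting $\psi(1,1)>0$.

Write $\pi(u)=\rho(u_1)\rho(u_2)$, which is positive near the origin. The function $\chi\pi$ is continuous, even, integrable and not smooth, so its Fourier transform does not have compact support. Fix $\omega\in\mathbb R^2$ with $|\omega|\ge3$ and

$$c_1=\int\chi(u)\pi(u)\cos\langle\omega,u\rangle\,du\ne0 .$$

The Fourier transform of $\pi$ is supported in $[-1,1]^2$. Hence

$$\pi_\pm(u)=\pi(u)\big(1\pm\operatorname{sgn}(c_1)\cos\langle\omega,u\rangle\big)$$

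are probability densities. They have finite fourth moments by (6).

Take $m'=\lfloor(m-1)/2\rfloor$ groups of each type and one dummy group of mass $1$. Each other group $a$ independently draws $u_a$, sets $V_a=\mu+hu_a$, and receives masses $V_a^2/m'$, where the square is taken coordinatewise. Under hypothesis $\mathsf H_+$, groups of type $\pm$ draw from $\pi_\pm$. Under $\mathsf H_-$, they draw from $\pi_\mp$. The data distribution is this measure divided by its total mass $Z$, and we have $Z\ge1$ and $\mathbb EZ\le C$.

*Step 3: The minimizers are separated.* For a group of type $\pm$, let

$$X_a=\big[\Lambda(\pm w_0;V_a^2)-\Lambda(\pm2w_0;V_a^2)\big]/w_0 .$$

We claim that there are constants $w_0,h_0>0$ such that, under $\mathsf H_+$ and for $h\le h_0$, two groups of opposite types satisfy

$$\mathbb E(X_a+X_{a'})\ge|c_1|\delta,\qquad\operatorname{Var}(X_a+X_{a'})\le C\delta^2 .$$

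For a general loss, $X_a/h^2$ does not depend on $h$, is bounded by $|u_a|^2$, and tends to $\pm\chi(u_a)$ as $w_0\to0$. Dominated convergence gives the claim.

For the hinge loss, take $w_0=1$, so that $X_a=\pm\min_iV_{ai}^2$. As $h\to0$, the quantity $(\min_iV_{ai}^2-1)/h$ tends to $u_{a1}+u_{a2}+\chi(u_a)$, and it is dominated by $2|u_a|+|u_a|^2$. The linear part has mean zero under both priors, so the claim follows again.

For $m\ge m_0$, Chebyshev's and Markov's inequalities give $\sum_aX_a/(m'Z)\ge c\delta$ with probability at least $0.9$. On this event, convexity shows that the data term has slope at most $-c\delta$ on $w<w_0$. Therefore

$$w^*\ge\tau:=\min\{w_0,\,c\kappa^2\delta/\nu\}.$$

By symmetry, $w^*\le-\tau$ with probability at least $0.9$ under $\mathsf H_-$.

*Step 4: The hypotheses are indistinguishable.* Observe a Poisson process whose intensity is $100t$ times the unnormalized measure. With $\lambda=100t/m'$, each nondummy group yields two Poisson counts with means $\lambda V_a^2$.

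Let $\varphi_\iota(u)$ be the probability of the pair of counts $\iota$ when $u_a=u$. It extends to an entire function of $u$. For complex $z$, we have $\sum_n|e^{-z}z^n/n!|=e^{|z|-\operatorname{Re}z}$. Thus, for $u,u'\in\mathbb R^2$,

$$\sum_\iota|\varphi_\iota(u+\mathrm iu')|=e^{2\lambda h^2|u'|^2}.$$

The total variation distance between the two laws of a group's counts is at most

$$\sum_\iota\Big|\int\varphi_\iota(u)\pi(u)e^{\mathrm i\langle\omega,u\rangle}du\Big| .$$

Shift the contour by $\mathrm is\omega/|\omega|$, one coordinate at a time. This is justified because $\varphi_\iota$ is bounded on horizontal strips and $\pi$ decays there. By (6), the sum is at most $C\exp(2\lambda h^2s^2+2s-3s)$. Choosing $s=1/(4\lambda h^2)$ gives $C\exp(-1/(8\lambda h^2))$. Now set

$$h^2=\min\{h_0^2,\ 1/(16\lambda\log m)\}\asymp\min\{1,\varepsilon\}.$$

The groups are independent, so the full observations have total variation distance at most $C/m\le0.1$.

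*Step 5: Conclusion.* Since $Z\ge1$, the process has at least $t$ points with probability at least $0.98$. In that case, $t$ of its points taken in random order form an independent sample from the data distribution. Run the learner on them and test the sign of $\hat w=\hat f(x_1)-\hat f(x_0)$.

Under one hypothesis, this test errs with probability at least $0.45$. Hence $|\hat w-w^*|\ge\tau$ with probability at least $0.45-0.1-0.02>1/4$. For some distribution and some $x\in\{x_0,x_1\}$, it follows that $\mathbb E|\hat f(x)-f^*(x)|^2\ge\tau^2/16$. Substituting $\delta=h^2$ or $\delta=h$, and using $\nu\le1$, proves the theorem. ∎

## APPENDIX G: PROOF OF THEOREM 4

Use the group types of Appendix F, and let $0<\delta\le1/2$. Take $m-2$ groups of type $+$ with $\alpha=\beta=\delta/(2(m-2))$, one group of type $-$ with $\alpha=\beta=\delta/2$, and a dummy group with the remaining mass. By homogeneity, the population objective is even, so $w^*=0$.

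Let $(\hat\alpha_a,\hat\beta_a)$ be the empirical masses of the small groups, and $(\hat\alpha,\hat\beta)$ those of the type $-$ group. The small groups contribute a function of $w$ with Lipschitz constant at most $\hat M=\sum_a\min(\hat\alpha_a,\hat\beta_a)$.

*General loss.* Counts are integers, so $\hat M\le t\sum_a\hat\alpha_a\hat\beta_a$ and $\mathbb E\hat M\le t\delta^2/(4(m-2))$.

Since $\psi(1,1)>0$, we can fix $w_0$ with $\Lambda(w_0;1,1)>\Lambda(2w_0;1,1)$. Suppose that $\delta t$ exceeds a large constant. By Chebyshev's inequality, continuity and convexity, the type $-$ group then has slope at least $c\delta$ on $w>-w_0$, with probability at least $0.9$.

Choose $\delta=c_2\min\{1,m/t\}$, with $c_2$ so small that $\hat M\le c\delta/2$ with probability at least $0.9$. The condition on $\delta t$ holds for $m,t\ge m_0$. With probability at least $0.8$, the empirical minimizer therefore satisfies $\hat w\le-\min\{w_0,c\kappa^2\delta/(2\nu)\}$, which gives the first bound.

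*Hinge loss.* Take $\delta=1/2$. On $(-2,2)$, the empirical data term has slope $\min(\hat\alpha,\hat\beta)-\hat M$, whose mean is

$$\tfrac12\sum_a\mathbb E|\hat\alpha_a-\hat\beta_a|-\tfrac12\mathbb E|\hat\alpha-\hat\beta| .$$

For $X=t(\hat\alpha_a-\hat\beta_a)$ and $\lambda=t/(2(m-2))$, we have $\mathbb EX^2=\lambda$ and $\mathbb EX^4\le\lambda+3\lambda^2$. Hölder's inequality gives $\mathbb E|X|\ge\lambda/\sqrt{1+3\lambda}$. The mean slope is thus at least $c\min\{1,\sqrt{m/t}\}-t^{-1/2}$.

Changing one example changes the slope by at most $2/t$, so its variance is at most $C/t$ by the Efron–Stein inequality. For $m,t\ge m_0$, the slope is at least $c\min\{1,\sqrt{m/t}\}$ with probability at least $1/2$. On this event, $|\hat w|\ge c\min\{1,\sqrt{m/t}/\nu\}$, which gives the second bound. ∎
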